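# Dynamic portfolio choice for survival under bounded i.i.d. returns: an explicit solution up to one period's return

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent withdraws a fixed amount each period, invests the rest at i.i.d. returns, and maximizes the probability of never being ruined. A risk-less asset pays positive interest, and no portfolio guarantees more. Suppose that all gross portfolio returns lie in $[a,b]$, with $0<a<b<\infty$. From one-period data we construct an explicit S-shaped function $S$, and prove that the maximum survival probability satisfies $S(w/b)\le V(w)\le S(w/a)$ at every wealth $w$, for any return distribution and any number of assets. The lower bound is guaranteed by a myopic rule: imitate the power-utility investor whose certainty-equivalent return just pays for the withdrawal. Risk aversion under this rule rises strictly with wealth, and with $b/a$ times the wealth the rule does as well as the optimum. If portfolios can be diluted with the risk-less asset, bounded returns can be replaced by a moment condition. Four times the wealth then brings the rule, and even a constant portfolio, within a factor four of the minimum ruin probability. Examples with two risky assets show that both wealth factors are best possible: $b/a$ for the rule (with indivisible assets), and four for constant portfolios.

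*Keywords:* Survival; Ruin; Dynamic portfolio choice; Variable risk preference; Certainty equivalent; Safety first

## 1. Introduction

The objective of survival offers a way to explain why attitudes to risk change with wealth, without building the change into a utility function (see March, 1988). S. Roy (1995) developed this idea in discrete time. His agent must consume $c$ in every period and divides the remaining wealth between one risky and one risk-less asset. Survival is impossible below a critical wealth $A$ and can be made certain above a critical wealth $B$. Just above $A$ the agent holds only the risky asset.

Roy identified three things that were not understood. First, no formula was available for the survival probability between $A$ and $B$. Second, on most of that interval he could give only a lower bound on the risky share. Its dependence on wealth turns on the curvature of a non-concave value function. Third, it was unclear whether safety-first rules based on Chebyshev-type bounds, in the tradition of A.D. Roy (1952), approximate the true optimum in any sense.

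For diffusions the problem is well understood. Pestien and Sudderth (1985) showed that it is optimal to maximize the ratio of drift to variance at each state, and the value is then the scale function of the resulting diffusion. Explicit solutions of survival problems are given by Majumdar and Radner (1991), Browne (1997) and Bayraktar and Young (2007). These results rest on continuous paths. In discrete time the best action depends on the value function at every point that wealth can jump to.

We show that the continuous-time structure persists in discrete time, with an error of one period's return. The error does not accumulate over the infinite horizon.

Consider investors with constant relative risk aversion $\gamma$, where $\gamma$ may be negative. For each wealth $w$ between $A$ and $B$, exactly one of them regards the best return available on $w-c$ as equivalent to receiving $w$ for sure. Call this investor's risk aversion $\gamma(w)$, and let the agent hold this investor's portfolio. Let $S$ be the utility function, normalized to run from zero to one, whose relative risk aversion at $s$ is $\gamma(c+s)$. If gross returns are i.i.d. and lie in $[a,b]\subset(0,\infty)$, then

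$$S(w/b)\ \le\ \text{survival probability under this rule}\ \le\ V(w)\ \le\ S(w/a).$$

This answers each of Roy's three questions up to the factor $b/a$. The survival probability is given by an explicit convex-concave function. In Roy's market, a risky share that is continuous and non-increasing on $(A,B)$ is nearly optimal, whatever the distribution. And the rule producing that share is a Chebyshev-type rule. We also show that the optimizing agent's own attitude to gambles obeys increasing relative risk aversion, up to the same factor. No density is needed, and the market may contain many assets, indivisible projects, or limited borrowing and short sales.

A second result replaces $b/a$ by a universal constant, provided that portfolios can be diluted with the risk-less asset and returns have finite moments of all positive and negative orders. With four times the wealth, the rule is ruined at most four times as often as the optimum. So is a suitable constant portfolio, and for constant portfolios no smaller multiple of wealth suffices.

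Several ingredients are known. Bounding a gambler's prospects by supermartingales is the method of Dubins and Savage (1965), and our comparison of utility functions is that of Pratt (1964). The number $\gamma(w)-1$ is the largest adjustment coefficient of the increment of log wealth. It is a relative of the riskiness index of Aumann and Serrano (2008). Asmussen and Nielsen (1995) integrate local adjustment coefficients to obtain an upper bound and logarithmic asymptotics for the ruin probability of an uncontrolled insurer. Rules that maximize an adjustment coefficient are studied, mainly for large wealth, by Ferguson (1965), Gaier et al. (2003) and Schäl (2004). Power utility with endogenous risk aversion appears in Stutzer (2003), and Busseti et al. (2016) bound drawdowns by negative moments. Rook (2015) treats the discrete-time withdrawal problem numerically. To our knowledge, the two-sided comparison above, which is non-asymptotic and covers the risk-loving region, is new, as are the sharp constants.

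We do not claim that $V$ is exactly S-shaped or that exactly optimal policies are monotone. The approximation is measured in wealth, so it does not give the rate at which the ruin probability vanishes at $B$.

Section 2 sets out the model, Section 3 presents the results, and Section 4 proves them.

## 2. The model

The set of portfolios is a compact metric space $X$. The shocks $\rho_0,\rho_1,\dots$ are i.i.d. Portfolio $x$ has gross return $R(x,\rho)>0$, continuous in $x$ and measurable in $\rho$. Write $R_x=R(x,\rho_0)$. Given a withdrawal $c>0$, wealth follows

$$W_0=w,\qquad W_{t+1}=(W_t-c)\,R(x_t,\rho_t). \tag{1}$$

Ruin occurs, and the process stops, when $W_t<c$ for the first time. A policy $\pi$ chooses $x_t$ as a measurable function of $w,\rho_0,\dots,\rho_{t-1}$. Let $P(w,\pi)$ be the probability that ruin never occurs, and let $V(w)=\sup_\pi P(w,\pi)$. The function $V$ is non-decreasing. For a stationary policy $x_t=f(W_t)$ we write $P(w,f)$, and for a constant portfolio $x_t=x$ we write $P(w,x)$.

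The following assumption is maintained throughout.

**Assumption 1.**

(a) Some portfolio is risk-less, with return $r>1$.

(b) $\operatorname{ess\,inf}R_x\le r$ for every $x$, and $\Pr(R_x>r)>0$ for some $x$.

(c) $E[\sup_x R_x^k]<\infty$ for every real $k$.

Part (c) is automatic when returns are bounded away from zero and infinity. It also holds for long-only portfolios of lognormal assets. Put

$$a=\inf_x\operatorname{ess\,inf}R_x,\qquad b=\sup_x\operatorname{ess\,sup}R_x,\qquad A=\frac{cb}{b-1},\qquad B=\frac{cr}{r-1},$$

with $A=c$ if $b=\infty$. Thus $0\le a\le r<b\le\infty$, $A/b=A-c$ and $B/r=B-c$.

By *Roy's market* we mean the case $X=[0,1]$ and $R(x,\rho)=x\rho+(1-x)r$, with $0<a<r<b<\infty$. We do not require $\rho$ to have a density.

The next assumption is used only where stated.

**Assumption 2.** For each $x\in X$ and $\lambda\in[0,1]$ there is a portfolio, depending measurably on $(x,\lambda)$, whose return is $\lambda R_x+(1-\lambda)r$.

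## 3. Main results

For real $\gamma$, let $u_\gamma(y)=\int_1^y t^{-\gamma}dt$ be the utility function with relative risk aversion $\gamma$. The certainty equivalent of a positive random variable $Y$ is

$$M_\gamma(Y)=u_\gamma^{-1}\big(Eu_\gamma(Y)\big)=\big(EY^{1-\gamma}\big)^{1/(1-\gamma)},$$

where $M_1(Y)=\exp E\log Y$. The best certainty-equivalent return is

$$\beta(\gamma)=\max_{x\in X}M_\gamma(R_x). \tag{2}$$

As $\gamma$ runs from $-\infty$ to $+\infty$, $\beta(\gamma)$ falls from $b$ to $r$.

Roy's critical levels solve $b(A-c)=A$ and $r(B-c)=B$. They are therefore the two ends of a single family of equations. For $w\in(A,B)$, define $\gamma(w)$ by

$$\beta(\gamma(w))\,(w-c)=w. \tag{3}$$

A *break-even rule* is a stationary policy $f$ such that $f(w)$ attains the maximum in (2) at $\gamma=\gamma(w)$ for $w\in(A,B)$, and $f(w)$ is risk-less for $w\ge B$. Its values for $w\le A$ do not matter.

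The rule has a safety-first interpretation. If $\gamma(w)>1$, then $N=\gamma(w)-1$ is the largest exponent for which some portfolio satisfies $E(W_1/w)^{-N}\le1$. The rule thus selects the strongest Chebyshev–Markov bound of the form $\Pr(W_1\le\lambda w)\le\lambda^N$ that this moment condition can deliver.

Fix any $s_0\in(A-c,B-c)$. Let

$$\varphi(s)=\exp\left(-\int_{s_0}^s\frac{\gamma(c+y)}{y}\,dy\right)\quad\text{for }A-c<s<B-c,$$

let $\varphi=0$ elsewhere, and define

$$S(s)=\frac{\int_0^s\varphi(y)\,dy}{\int_0^\infty\varphi(y)\,dy}. \tag{4}$$

Neither $S$ nor the rule requires solving a dynamic program.

To compare an arbitrary policy with the rule, let $\tau$ be the first time that wealth is outside $(A,B)$. For $t<\tau$, put

$$D_t=(W_t-c)\big[\beta(\gamma(W_t))-M_{\gamma(W_t)}(R_x)\big|_{x=x_t}\big]\ \ge 0 .$$

This is the cost of holding $x_t$ instead of $f(W_t)$, as judged by an investor with risk aversion $\gamma(W_t)$.

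**Theorem 1** (The main result). *Let Assumption 1 hold, and let $f$ be any break-even rule. In parts (ii)–(iv), suppose that $a>0$ and $b<\infty$.*

*(i) The function $\gamma(w)$ is continuous and strictly increasing on $(A,B)$, and tends to $-\infty$ as $w\downarrow A$. The function $S$ is convex on $[0,s^*]$ and concave on $[s^*,\infty)$, where $s^*=c/(\max_xER_x-1)$.*

*(ii) For every $w\ge0$,*

$$S(w/b)\le P(w,f)\le V(w)\le S(w/a). \tag{5}$$

*In particular, $P((b/a)w,f)\ge V(w)$. The first inequality in (5) needs only $b<\infty$, and the last needs only $a>0$.*

*(iii) Let $z\in(A,B)$, and let $Y>0$ be a random wealth with finite moments of all real orders. Then*

$$EV(Y)\ge V\Big(\frac ab\,M_{\gamma(z)}(Y)\Big)\ \text{ if }Y\le z,\qquad EV(Y)\le V\Big(\frac ba\,M_{\gamma(z)}(Y)\Big)\ \text{ if }Y\ge z .$$

*(iv) For every policy $\pi$ and every $w\in(A,B)$,*

$$E\sum_{t<\tau}\left[S\Big(\frac{W_t}{a}\Big)-S\Big(\frac{W_t-D_t}{a}\Big)\right]\le S(w/a)-P(w,\pi). \tag{6}$$

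*If $\pi$ is optimal, the right side is at most $S(w/a)-S(w/b)$.*

*(v) In Roy's market, $f$ is unique on $(A,B)$. If $E\rho\le r$, then $f=1$ there. If $E\rho>r$, then $f=1$ on $(A,\bar w]$, and on $[\bar w,B)$ it decreases continuously and strictly from $1$ toward $0$. Here $\gamma(\bar w)$ is the unique positive root of $E[(\rho-r)\rho^{-\gamma}]=0$.*

By part (ii), the wealth needed to survive with probability $p\in(0,1)$ lies between $aS^{-1}(p)$ and $bS^{-1}(p)$. Roy's theorem places it between $A$ and $B$, and $B/A\to\infty$ as $r\downarrow1$. For example, with $r=1.001$ and returns ranging from $0.9$ to $1.1$, we have $B/A=91$ and $b/a<1.23$.

Parts (iii) and (iv) concern the agent who optimizes exactly. Up to the factor $b/a$, this agent values gambles below $z$ at least as highly as an investor with risk aversion $\gamma(z)$, and values gambles above $z$ at most as highly. Moreover, the agent's departures from the rule, weighted by the slope of $S$ and summed over the whole future, are worth no more than one period's range of returns.

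Unbounded returns can be handled by truncation. For $0<a'<r<b'<\infty$, let $S^+$ and $S^-$ be the functions (4) for the markets with returns $\max(R_x,a')$ and $\min(R_x,b')$, respectively.

**Corollary 1.** *Under Assumption 1, $S^-(w/b')\le V(w)\le S^+(w/a')$ for every $w\ge0$.*

This yields the continuous-time solution as a limit. Consider markets indexed by the period length $h$, each satisfying Assumption 1, with the same $X$ and the same risk-less portfolio. Let the withdrawal be $ch$ and the risk-less return be $1+ih$, where $i>0$. Suppose that, uniformly in $x$ and for each real $k$,

$$E(R_x-1)=m(x)h+o(h),\quad E(R_x-1)^2=\sigma^2(x)h+o(h),\quad E\big[|R_x-1|^3R_x^k\big]=o(h). \tag{7}$$

Here $m$ and $\sigma^2$ are continuous, $\sigma^2\not\equiv0$, and $m(x)\le i$ whenever $\sigma^2(x)=0$. For $0<s<c/i$, let $\gamma_0(s)$ solve

$$\max_x\,[m(x)-\gamma\sigma^2(x)/2]=c/s.$$

Define $S_0$ as in (4), with $\gamma_0(y)$ in place of $\gamma(c+y)$ and with $\varphi$ supported on $(0,c/i)$.

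**Corollary 2.** *Under these conditions, the value functions converge uniformly to $S_0$ as $h\to0$.*

By construction, $S_0$ solves the optimality equation of the diffusion model on $(0,c/i)$:

$$\max_x\{(m(x)w-c)S_0'+\tfrac12\sigma^2(x)w^2S_0''\}=0.$$

When $b/a$ is large, (5) says little. The same rule then has a guarantee that does not involve the range of returns.

**Theorem 2.** *Let Assumptions 1 and 2 hold, allowing $a=0$ or $b=\infty$. Let $f$ be any break-even rule. If $V(w)>1/2$, then*

$$1-P(4w,f)\le 4V(w)\,(1-V(w)). \tag{8}$$

*For every $w\ge0$ and every integer $n\ge1$,*

$$1-P(4nw,f)\le4\,(1-V(w))^n. \tag{9}$$

*Each inequality also holds with $f$ replaced by a constant portfolio, which may depend on $w$ and $n$.*

The last theorem shows that the wealth factors cannot be reduced, even if an arbitrarily large multiple of the minimum ruin probability is tolerated.

**Theorem 3.** *Let $K\ge1$. Each of the following statements holds in some market with one risk-less and two risky assets, finitely many states, and Assumption 1 satisfied.*

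*(i) Given $1<k<\kappa$: the agent must hold one asset at a time, $b/a=\kappa$, and for some $w$ every break-even rule satisfies*

$$1-P(kw,f)>K(1-V(w)).$$

*(ii) Given $1<k<2-1/\kappa$ with $\kappa>1$: all long-only mixtures are allowed, $b/a=\kappa$, and the conclusion of (i) holds.*

*(iii) Given $1<k<4$: all long-only mixtures are allowed, and for some $w$ every constant portfolio satisfies $1-P(kw,x)>K(1-V(w))$.*

Since $2-1/\kappa=\kappa-(\kappa-1)^2/\kappa$, the factor $b/a$ remains sharp to first order in $b/a-1$ when assets are divisible. Also, in no market can $b$ be replaced by a smaller number in (5), because $V(A)=0$ while $S(s)>0$ for $s>A/b$.

## 4. Proofs

The argument has five steps.

1. We establish the properties of $\beta$, $\gamma$ and $S$, and show that survivors approach or pass $B$ (Lemmas 1–3).
2. We show that $S(W_t/a)$ is a supermartingale under every policy and that $S(W_t/b)$ is a submartingale under the rule. This gives Theorem 1(ii)–(iv) (Proposition 1).
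3. We describe the rule in Roy's market (Proposition 2) and derive the corollaries.
4. We prove Theorem 2 (Lemma 4 and Proposition 3).
5. We construct the examples of Theorem 3 (Propositions 4 and 5).

We use standard facts about power means. The mean $M_\gamma(Y)$ is homogeneous of degree one in $Y$. It is non-increasing in $\gamma$, and strictly decreasing unless $Y$ is constant. Its limits as $\gamma\to-\infty$ and $\gamma\to+\infty$ are $\operatorname{ess\,sup}Y$ and $\operatorname{ess\,inf}Y$.

**Lemma 1.** *The function $\beta$ is continuous and non-increasing, with limits $b$ at $-\infty$ and $r$ at $+\infty$. It is strictly decreasing where it exceeds $r$. Equation (3) defines a continuous increasing bijection from $(A,B)$ onto $\{\gamma:\beta(\gamma)>r\}$. A break-even rule exists.*

**Proof.** By Assumption 1(c) and dominated convergence, $M_\gamma(R_x)$ is jointly continuous in $(\gamma,x)$. Hence $\beta$ is continuous. It is non-increasing, lies between $r$ and $b$, and tends to $b$ at $-\infty$.

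As $\gamma\to\infty$, the continuous functions $x\mapsto\max(M_\gamma(R_x),r)$ decrease to $r$, by Assumption 1(b). Dini's theorem gives $\beta(\gamma)\to r$.

Suppose that $\beta(\gamma)>r$. A maximizing return $R_x$ is then non-constant, again by Assumption 1(b). So $\beta(\gamma')\ge M_{\gamma'}(R_x)>\beta(\gamma)$ for $\gamma'<\gamma$.

The statement about (3) follows because $w/(w-c)$ decreases from $b$ to $r$ on $(A,B)$. Finally, the set of maximizers at $\gamma(w)$ is non-empty and compact, and has a closed graph in $w$. It has a Borel selection by the Kuratowski–Ryll-Nardzewski theorem. □

Since $\gamma(c+s)<0$ for $s$ near $A-c$, the function $\varphi$ is increasing there. For $s\ge s_0$ we have $\varphi(s)\le(s/s_0)^{-\gamma(c+s_0)}$. Hence $\varphi$ is bounded. The function $S$ is therefore well defined, Lipschitz and non-decreasing, with $S=0$ on $[0,A-c]$ and $S=1$ on $[B-c,\infty)$.

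**Lemma 2.** *Let $z\in(A,B)$. Then $S$ is a convex function of $u_{\gamma(z)}$ on $(0,z-c]$ and a concave function of $u_{\gamma(z)}$ on $[z-c,\infty)$. Consequently, if $Y>0$ has finite moments of all real orders, then*

$$ES(Y)\ge S(M_{\gamma(z)}(Y))\quad\text{if }Y\le z-c, \tag{10}$$

$$ES(Y)\le S(M_{\gamma(z)}(Y))\quad\text{if }Y\ge z-c. \tag{11}$$

**Proof.** The derivative of $S$ with respect to $u_{\gamma(z)}$ is proportional to $\varphi(s)s^{\gamma(z)}$. This expression vanishes outside $(A-c,B-c)$. Inside that interval it is positive, with logarithmic derivative

$$\frac{\gamma(z)-\gamma(c+s)}{s}.$$

It is therefore non-decreasing on $(0,z-c]$ and non-increasing on $[z-c,\infty)$. Jensen's inequality gives (10) and (11). □

Theorem 1(i) now follows. Note that $\beta(0)=\max_xER_x$. If $\beta(0)>r$, then $\gamma(c+s^*)=0$, and we apply Lemma 2 with $z=c+s^*$. If $\beta(0)=r$, then $s^*=B-c$ and $\gamma<0$ throughout $(A,B)$. In that case $\varphi$ is non-decreasing on $(0,s^*)$ and zero afterward.

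**Lemma 3.** *Under any policy, $\liminf_tW_t\ge B$ almost surely on the event of survival. Once wealth is at most $A$, ruin occurs almost surely. Once wealth is at least $B$, the risk-less portfolio ensures survival.*

**Proof.** Fix $H\in(c,B)$ and choose $r'>r$ such that $\delta=H-r'(H-c)>0$. If $c\le W_t\le H$ and the next return is below $r'$, then $W_{t+1}\le W_t-\delta$.

The function $x\mapsto\Pr(R_x<r')$ is positive by Assumption 1(b), and lower semi-continuous by Fatou's lemma. It thus has a minimum $p>0$ on $X$. Whenever $W_t\le H$, the conditional probability of eventual ruin is at least $p^{\lceil H/\delta\rceil}$.

By Lévy's zero–one law, this conditional probability tends to zero almost surely on the event of survival. So on that event $W_t\le H$ only finitely often. Letting $H\uparrow B$ along a sequence proves the first claim.

The other claims follow because wealth that is at most $A$ stays at most $A$, and $r(w-c)\ge B$ for $w\ge B$. □

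The idea of the next proof is that dividing next period's wealth by $a$ moves every outcome above $w-c$, while dividing it by $b$ moves every outcome below $w-c$. One half of Lemma 2 applies in each case.

**Proposition 1.** *Parts (ii), (iii) and (iv) of Theorem 1 hold.*

**Proof.** For $w\le A$ we have $V(w)=0$ and $S(w/b)=0$. For $w\ge B$ we have $P(w,f)=1$ and $S(w/a)=1$, since $B/a\ge B-c$. So (5) holds outside $(A,B)$. Let $w\in(A,B)$, and let $E_t$ denote expectation given $\rho_0,\dots,\rho_{t-1}$.

*The upper bound.* Suppose that $a>0$, and take any policy $\pi$. On $\{t<\tau\}$ we have $W_{t+1}/a\ge W_t-c$. By (3), the conditional certainty equivalent of $W_{t+1}$ at risk aversion $\gamma(W_t)$ is $W_t-D_t$. Inequality (11), with $z=W_t$, gives

$$E_tS(W_{t+1}/a)\le S((W_t-D_t)/a).$$

Let $\Delta_t\ge0$ denote the summand in (6). It follows that

$$S(W_{t\wedge\tau}/a)+\sum_{j<t\wedge\tau}\Delta_j$$

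is a non-negative supermartingale.

By Lemma 3, almost surely on the event of survival, either $\tau<\infty$ and $W_\tau\ge B$, or $\tau=\infty$ and $W_t\to B$. In both cases $S(W_{t\wedge\tau}/a)\to1$. Fatou's lemma yields

$$P(w,\pi)+E\sum_{t<\tau}\Delta_t\le S(w/a).$$

This proves (6) and the last inequality in (5).

*The lower bound.* Suppose that $b<\infty$, and follow $f$, so that $D_t=0$. On $\{t<\tau\}$ we have $W_{t+1}/b\le W_t-c$. Inequality (10) gives

$$E_tS(W_{t+1}/b)\ge S(W_t/b).$$

So $S(W_{t\wedge\tau}/b)$ is a submartingale with values in $[0,1]$, and its limit has expectation at least $S(w/b)$. On the event of ruin, $\tau<\infty$ and $W_\tau\le A$, so the limit is zero. Hence $S(w/b)\le P(w,f)$. This completes (ii) and (iv).

*Part (iii).* Since $A<z<B$, we have $z/b\le z-c\le z/a$. Write $M=M_{\gamma(z)}(Y)$. If $Y\le z$, then (5) and (10) give

$$EV(Y)\ge ES(Y/b)\ge S(M/b)\ge V(aM/b).$$

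If $Y\ge z$, then (5) and (11) give

$$EV(Y)\le ES(Y/a)\le S(M/a)\le V(bM/a).\qquad\square$$

**Proposition 2.** *Part (v) of Theorem 1 holds.*

**Proof.** For $\gamma\le0$, $M_\gamma$ is a norm, so $M_\gamma(R_x)$ is convex in $x$. If $\beta(\gamma)>r=M_\gamma(R_0)$, its only maximizer is $x=1$. When $E\rho\le r$, we have $\gamma(w)<0$ on all of $(A,B)$, and so $f=1$ there.

Now let $E\rho>r$ and put $Z=\rho-r$. For $\gamma>0$, the function $x\mapsto Eu_\gamma(R_x)$ is strictly concave. Its derivative has the sign of

$$\Psi(x,\gamma)=E\big[Z(1+xZ/r)^{-\gamma}\big],$$

which is strictly decreasing in $x$. Since $\Psi(0,\gamma)=EZ>0$, we have $\beta(\gamma)>r$ for all $\gamma$. By Lemma 1, $\gamma(w)\to\infty$ as $w\uparrow B$.

For $x>0$, the function $\Psi(x,\cdot)$ is strictly decreasing, because $Z\log(1+xZ/r)>0$ when $Z\ne0$. It equals $EZ$ at $\gamma=0$, and tends to $-\infty$ because $\Pr(Z<0)>0$. So $\Psi(1,\cdot)$ has a unique positive root $\bar\gamma$.

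The maximizer is $1$ for $\gamma\le\bar\gamma$. For $\gamma\ge\bar\gamma$ it is the unique root of $\Psi(\cdot,\gamma)$ in $(0,1]$. By the properties just listed, this root is continuous and strictly decreasing in $\gamma$, and tends to zero. Composing with $\gamma(w)$ proves the claim. □

**Proof of Corollary 1.** Both truncated markets satisfy Assumption 1. For a given sequence of portfolios, larger returns give larger wealth up to the time of ruin. So $V$ lies between the value functions of the two truncated markets. Apply the lower bound in (5) to the capped market and the upper bound to the floored market. □

**Proof of Corollary 2.** Let $H(\gamma)=\max_x[m(x)-\gamma\sigma^2(x)/2]$. As in Lemma 1, $H$ is continuous, falls from $+\infty$ to $i$, and is strictly decreasing where it exceeds $i$. Taylor's formula gives

$$u_\gamma(y)=(y-1)-\tfrac{\gamma}{2}(y-1)^2+O\big(|y-1|^3(1+y^{-\gamma-2})\big).$$

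By (7), $(\beta_h(\gamma)-1)/h\to H(\gamma)$ for each $\gamma$.

The number $\gamma_h(ch+s)$ solves $(\beta_h(\gamma)-1)/h=c/s$. For each $s\in(0,c/i)$ it is therefore defined for small $h$ and converges to $\gamma_0(s)$. By monotonicity the convergence is locally uniform. Hence the functions $\varphi_h$ converge pointwise on $(0,c/i)$, and they vanish outside this interval.

Choose $s_0$ with $\gamma_0(s_0)<0$. For small $h$, we have $\varphi_h\le1$ below $s_0$ and $\varphi_h(s)\le(s/s_0)^{1-\gamma_0(s_0)}$ above it. Dominated convergence gives $S_h\to S_0$ uniformly.

Now fix $0<a'<1<b'$. A truncated return lies between $1$ and $R_x$. It differs from $R_x$ only when $|R_x-1|\ge\min(1-a',b'-1)$, and on that event $|R_x-1|$ and $|R_x-1|^2$ are bounded by a constant times $|R_x-1|^3$. So both truncated families satisfy (7), with the same $m$ and $\sigma^2$. Corollary 1 gives

$$S_0(w/b')\le\liminf_{h\to0}V_h(w)\le\limsup_{h\to0}V_h(w)\le S_0(w/a').$$

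Letting $a',b'\to1$ gives pointwise convergence. It is uniform because each $V_h$ is non-decreasing with values in $[0,1]$, and $S_0$ is a continuous distribution function. □

For Theorem 2 we need an upper bound on $V$ that does not involve $a$. We obtain it by adding a fictitious risk-less holding to the agent's wealth.

**Lemma 4.** *Let Assumption 2 hold. Suppose that $w>A$ and $2w<z<B$, and write $u=u_{\gamma(z)}$. Then*

$$V(w)\le\frac{u(2w)-u(w)}{u(z)-u(w)}. \tag{12}$$

**Proof.** Take any policy $\pi$, and let $\theta$ be the first exit time of wealth from $[c,z-w)$. By Lemma 3, $\theta<\infty$ almost surely. On $\{t<\theta\}$,

$$W_{t+1}+w=(W_t-c+w/r)\,R',$$

where $R'$ is a mixture of $R(x_t,\rho_t)$ and $r$. By Assumption 2, $R'$ is the return of a feasible portfolio. The conditional certainty equivalent of $W_{t+1}+w$ under $u$ is therefore at most

$$(W_t+w-c)\,\frac{z}{z-c}\le W_t+w .$$

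Here we used $r>1$, equation (3), and $W_t+w<z$.

Thus $u(W_{t\wedge\theta}+w)$ is a supermartingale, bounded below by $u(w)$. On the event of survival, $W_\theta+w\ge z$. Fatou's lemma gives

$$P(w,\pi)\,u(z)+(1-P(w,\pi))\,u(w)\le u(2w),$$

and (12) follows. □

**Proposition 3.** *Theorem 2 holds.*

**Proof.** Let $v=V(w)>1/2$, so that $w>A$. If $4w\ge B$, the risk-less portfolio gives (8). Assume that $4w<B$. For $z\in[2w,4w]$, put

$$N(z)=\gamma(z)-1,\qquad p(z)=2^{-N(z)},\qquad q(z)=(2w/z)^{N(z)} .$$

For $z>2w$ and $N(z)\neq0$, inequality (12) reads $v\le(1-p)/(1-pq)$.

At $z=4w$ we have $p=q$, and (12) reads $v\le1/(1+q)$. This also holds if $N(4w)=0$. Hence

$$q(4w)\le\frac{1-v}{v}<\frac1{2v}<1=q(2w).$$

By continuity there is $z\in(2w,4w)$ with $q(z)=1/(2v)$. Fix this $z$. Since $q<1$, we have $N>0$. The inequality $v(1-pq)\le1-p$ then gives $p\le2(1-v)$.

Start from $4w$, and follow either $f$ or the constant portfolio $f(z)$. We claim that at any wealth $y\ge z$, the chosen portfolio $x$ satisfies

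$$(y-c)\,M_{\gamma(z)}(R_x)\ge y .$$

For the constant portfolio, this holds because $z/(z-c)\ge y/(y-c)$. For $f$ and $y<B$, it follows from (3) and $\gamma(z)\le\gamma(y)$. For $f$ and $y\ge B$, it holds because $r(y-c)\ge y$.

So $W_t^{-N}$, stopped when wealth first falls below $z$, is a non-negative supermartingale. By the maximal inequality, the probability of falling below $z$ is at most

$$\Big(\frac z{4w}\Big)^N=\frac pq\le4v(1-v).$$

Since $z>c$, this proves (8).

Next, for $w,w'\ge c$,

$$1-V(w+w')\le(1-V(w))(1-V(w')).$$

To see this, keep $w'$ in the risk-less asset and pay the withdrawals from an account of size $w$, managed by a nearly optimal policy. Assumption 2 makes this feasible. If that account falls below $c$, total wealth is still at least $w'$, and the agent starts a nearly optimal policy for $w'$ with fresh shocks.

It follows that $1-V(nw)\le(1-V(w))^n$. If the right side of (9) is at least one, there is nothing to prove. Otherwise $V(nw)>3/4$, and (8) applied at $nw$ gives (9). □

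In the remaining two proofs we take $c=1$, and $x_1,x_2$ denote the shares of the two risky assets.

**Proposition 4.** *Parts (i) and (ii) of Theorem 3 hold.*

**Proof.** In both parts $k<\kappa$. Fix $b\in(1,\kappa/k)$ and put $a=b/\kappa$, so that $ka<1$. Choose $a'>a$, $w>A$ and $r>1$ so close to $a$, $A$ and $1$ that, with $y=kw$,

$$a'<1<r<b,\qquad y<B,\qquad a'y<A. \tag{13}$$

For part (ii), require also that

$$y-(b-a')\,\frac{y-r(y-1)}{b-r}<A. \tag{14}$$

This is possible because the left side tends to $A(k-1+1/\kappa)$, which is less than $A$.

There are three states, with the following probabilities and returns.

| State | Probability | Asset 1 | Asset 2 |
|---|---|---|---|
| 1 | $1-L\eta$ | $b$ | $b$ |
| 2 | $(L-1)\eta$ | $b$ | $a'$ |
| 3 | $\eta$ | $a$ | $a'$ |

Starting from $w>A$, a run of returns $b$ takes wealth to $B$ or above in some number $T\ge1$ of periods, independent of $L$ and $\eta$. Holding asset 1 for these periods shows that $1-V(w)\le T\eta$. Fix $L>KT$.

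It suffices to show that, for small $\eta$, every break-even portfolio at $y$ leaves wealth below $A$ in states 2 and 3. For then $1-P(y,f)\ge L\eta>K(1-V(w))$.

As $\eta\to0$, $\beta(\gamma)\to b$ for each fixed $\gamma$, whereas $\beta(\gamma(y))=y/(y-1)<b$. Hence $N=\gamma(y)-1\to\infty$. By compactness, it is enough to consider sequences $\eta\to0$ along which $f(y)\to x^*$ and $\eta^{-1/N}\to\lambda\in[1,\infty]$.

Let $g(x)$ and $\ell(x)$ be the returns of $x$ in states 1 and 3. The return in state 2 is at least $\ell(x)$. So for small $\eta$, the ratio of $ER_x^{-N}$ to $\max\{g(x)^{-N},\eta\,\ell(x)^{-N}\}$ lies between $1/2$ and $1+L$. It follows that

$$M_{\gamma(y)}(R_x)\to\min\{g(x),\lambda\ell(x)\}$$

uniformly in $x$. Thus $x^*$ maximizes this limit, and the maximum equals $y/(y-1)\in(r,b)$.

In part (i), the three portfolios give the values $r$, $\min(b,\lambda a)$ and $\min(b,\lambda a')$. The maximum lies strictly between $r$ and $b$, so $x^*$ is asset 2. Wealth in states 2 and 3 is then $a'(y-1)$, which is below $A$ by (13).

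In part (ii), every maximizer $x$ satisfies $g(x)=\lambda\ell(x)$. Indeed, $x$ is not the risk-less portfolio, so if $g(x)>\lambda\ell(x)$, a small move toward the risk-less asset raises the minimum. If $g(x)<\lambda\ell(x)$, then $g(x)<b$. Some wealth is then in the risk-less asset, and moving a little of it into asset 2 raises the minimum.

Replacing asset 1 by asset 2 leaves $g$ unchanged and raises $\ell$. If $x_1^*>0$, this would produce a maximizer with $g<\lambda\ell$. Hence $x_1^*=0$, and

$$(y-1)\big(r+x_2^*(b-r)\big)=y.$$

Wealth in states 2 and 3 therefore converges to the left side of (14), which is below $A$. □

**Proposition 5.** *Part (iii) of Theorem 3 holds.*

**Proof.** For $0<\mu<\nu<1/2$, put

$$w_1=2+1/\mu,\qquad w_2=2+1/\nu,\qquad w=w_1+w_2,\qquad y=kw .$$

As $\mu\to0$, $\mu y\to k<4$. We can therefore fix $\nu$ and then $\mu$ so that

$$\mu y\,(1+4\nu)^2<4. \tag{15}$$

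Let $r=1+\mu\nu$ and $T=\lceil y\rceil$. The two risky assets are independent. Asset 1 returns $1+\mu$, except that with probability $\eta^T$ it crashes and returns $\nu$. Asset 2 returns $1+\nu$, except that with probability $\eta$ it crashes and returns $\nu$.

*A dynamic policy from $w$.* Keep $w_2$ in the risk-less asset. Hold the other account in asset 1, and pay the withdrawals from it. If asset 1 crashes, move all wealth, which is at least $w_2$, into asset 2. Switch to the risk-less asset as soon as wealth reaches $B$.

We have $(1+\mu)(w_1-1)>w_1$ and $(1+\nu)(w_2-1)>w_2$. So each phase, if its asset does not crash, reaches $B$ within a number of periods that does not depend on $\eta$. Ruin requires a crash in both phases. Hence

$$1-V(w)\le C\eta^{T+1},$$

with $C$ independent of $\eta$.

*A constant portfolio from $y$.* Suppose first that $x_2\ge2\mu$. When asset 2 crashes, the portfolio returns at most

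$$(1-x_2)(1+\mu)+x_2\nu\le1+\mu-x_2/2\le1 .$$

Wealth then falls by at least one. So crashes of asset 2 in the first $T$ periods cause ruin, and this event has probability $\eta^T$.

Suppose instead that $x_2<2\mu$. The return never exceeds $1+d$, where $d=\mu(x_1+3\nu)$. From any wealth at most $1/d$, wealth falls by at least $d$ in each period, so ruin is certain. A crash of asset 1 in the first period gives $W_1\le y(1-x_1+\nu)$. By (15),

$$dW_1\le\mu y\,(x_1+3\nu)(1-x_1+\nu)\le\frac{\mu y\,(1+4\nu)^2}{4}<1 .$$

So this crash causes ruin, and it too has probability $\eta^T$.

Thus $1-P(y,x)\ge\eta^T$ for every $x$. Taking $\eta<\min\{1,1/(KC)\}$ completes the proof. □
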